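\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Y}{\widetilde Y}
\newcommand{\tb}{\tilde b_m}

\title{The Schr\"odinger-F\"ollmer Sampler without Enough Samples:\\ A Self-Tempered Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger-F\"ollmer sampler (SFS) for a target $\mu=f\cdot N(0,I_p)$ estimates its drift from $m$ Gaussian samples at each of $K$ steps. We ask what it computes when $m$ is too small for this estimate to be accurate. For a class of smooth targets that need not be log-concave, every $m\ge2$ and every $K\ge p$, we show that SFS stays within Wasserstein distance $\mathcal O(\log p)$ of an explicit diffusion, on a problem whose natural scale is $\sqrt p$. In that diffusion $f$ is replaced by $f^\beta$, where $\beta\le1$ is the largest exponent whose local relative entropy does not exceed $\log m$. For product targets and $m=e^{\alpha p}$, we obtain a McKean--Vlasov limit and the exact leading term of the sampling error. We deduce that SFS has the same critical sample exponent as importance sampling, except when the gradient estimator is applied to a translated Gaussian. Finally, we determine when regularizing the target makes SFS return a standard Gaussian.
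\end{abstract}

\section{Introduction}
Many computations in Bayesian statistics and machine learning require samples from a density known up to a constant. Markov chain methods produce them in the long-time limit. The Schr\"odinger-F\"ollmer sampler (SFS) of \cite{sfs} works in finite time instead. Let $G=N(0,I_p)$, $f=\dd\mu/\dd G$ and $Q_tf(x)=\E_{Z\sim G}f(x+\sqrt tZ)$. F\"ollmer's diffusion
\begin{equation}\label{sde}
\dd X_t=b(X_t,t)\,\dd t+\dd B_t,\qquad X_0=0,\qquad b(x,t)=\nabla\log Q_{1-t}f(x),
\end{equation}
satisfies $X_1\sim\mu$. SFS takes $K$ Euler steps of size $s=1/K$, and at each step it estimates $b$ from $m$ Gaussian samples.

Jiao, Kang, Liu and Zhou \cite{jklz} proved the $W_2$ bound $\mathcal O(\sqrt{ps}+\sqrt{p/m})$ when $f$ and $\nabla f$ are Lipschitz and $f$ is bounded above and away from zero. They also studied the regularization $(1-\varepsilon)f+\varepsilon$, which enforces the lower bound. The dependence on $s$ was improved in \cite{wz1,lwz}, and \cite{wz2} obtained $\mathcal O(ps|\log s|+p/m)$ in total variation. The constants in these bounds depend on $\Lip(f)/\inf f$. If this ratio stays bounded as $p$ grows, so does the relative entropy $D=\KL(\mu\|G)$. For a product target, however, $D$ is proportional to $p$, and $\inf f$ is exponentially small or zero. The bounds then say nothing at any feasible $m$, although the algorithm still returns an output. \emph{What is the law of that output?}

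We show that SFS tempers its own target. At the point $(x,t)$ it behaves as if $f$ were $f^\beta$, where $\beta=\beta_m(x,t)$ is set by an entropy budget of $\log m$ (Theorem \ref{th1}). The statement is nonasymptotic and holds for all $m\ge2$. It covers both drift estimators of \cite{sfs,jklz}, whose effective drifts differ by exactly the factor $\beta$. For product targets it gives the asymptotic error for every growth rate of $m$ (Theorem \ref{th3}), and a rigidity argument locates the transition at $\log m\approx D$ (Theorems \ref{th2} and \ref{th4}). The regularized sampler has a further phase, in which it ignores the target (Theorem \ref{th5}).

The closest earlier work is that of Dandapanthula and Boffi \cite{db} on the gradient estimator in reward guidance. They observe that only the mean of the estimator matters for small steps. For Gaussian models with quadratic reward, they compute the output for $m=1$ and show that $m$ samples move it by $\mathcal O(\sqrt{\log m})$ at most. Our results identify where the output moves, and they apply to non-Gaussian targets.

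Several static results also lie behind ours. The threshold $e^D$ for importance sampling is due to Chatterjee and Diaconis \cite{cd}. Yang et al.\ \cite{yang} proved that, for product laws on a finite alphabet, the best of $e^{\alpha p}$ samples is within relative entropy $o(p)$ of an exponential tilt; see \cite{br} for sources with memory. Lemma \ref{lem:select} below is an analogue for weighted selection, with error $\mathcal O(\log p)$ and no product structure. The mechanism is the freezing of Derrida's random energy model \cite{derrida}, which was used in \cite{biroli} to study memorization in diffusion models.

Section \ref{sec:sfs} fixes the algorithm and the assumptions. Section \ref{sec:main} states the results, and Section \ref{sec:end} concludes. All proofs are in Appendix \ref{app}.

\section{Schr\"odinger-F\"ollmer sampler}\label{sec:sfs}
Throughout, $\mu\ne G$, $f>0$ and $h=\log f$. For $\beta\in[0,1]$, $x\in\R^p$ and $t\in[0,1)$, put
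\begin{gather*}
\Lambda(\beta,x,t)=\log Q_{1-t}f^\beta(x),\qquad
\pi_{\beta,x,t}(\dd z)=f^\beta(x+\sqrt{1-t}\,z)\,e^{-\Lambda(\beta,x,t)}\,G(\dd z),\\
\kappa(\beta,x,t)=\KL(\pi_{\beta,x,t}\|G)=\beta\,\partial_\beta\Lambda-\Lambda .
\end{gather*}
Thus $\pi_{0,x,t}=G$ and $\pi_{1,0,0}=\mu$. We use two assumptions, with a constant $L\ge1$.
\begin{itemize}
\item[(\textbf{B1})] $\|\nabla h\|\le L\sqrt p$, and $\nabla h$ is $L$-Lipschitz.
\item[(\textbf{B2})] Every $\pi=\pi_{\beta,x,t}$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\pi(F^2)\le2L\,\E_\pi\|\nabla F\|^2$.
\end{itemize}

\begin{remark}\label{rem:ex}
The following targets satisfy both assumptions with $L$ independent of $p$. The criteria used here can be found in \cite{bgl}.
\begin{itemize}
\item[(i)] The targets of \cite{jklz}, for which $f$ and $\nabla f$ are Lipschitz and $\inf f>0$, with fixed constants. Here $h$ is Lipschitz uniformly in $p$, and (\textbf{B2}) follows from \cite{as}.
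\item[(ii)] Logistic regression posteriors with prior $G$, $\mathcal O(p)$ observations and a design matrix of bounded operator norm. Here $h$ is concave, so the Bakry--\'Emery criterion applies.
\item[(iii)] Products, $h(x)=\sum_ig(x_i)$, with $g'$ bounded and Lipschitz. These may have exponentially many modes. Convolution with a wide kernel writes $g$ as a bounded function plus a function whose second derivative is at most $1/2$. The Bakry--\'Emery and Holley--Stroock criteria and tensorization then give (\textbf{B2}).
\end{itemize}
\end{remark}

The next proposition is classical; see \cite{follmer,lehec13}.

\begin{proposition}\label{prop}
Let $h$ be $C^1$ with bounded gradient. Then \eqref{sde} has a unique strong solution, whose law has density $f(B_1)$ with respect to Wiener measure. In particular, $X_1\sim\mu$, and $X_t$ has density $Q_{1-t}f$ with respect to $N(0,tI_p)$. Given the past at time $t$, the vector $(X_1-X_t)/\sqrt{1-t}$ has law $\pi_{1,X_t,t}$, and $\nabla h(X_1)$ has mean $b(X_t,t)$.
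\end{proposition}

For independent $Z_1,\dots,Z_m\sim G$, the drift is estimated by
\[
\tb(x,t)=\sum_{j=1}^mw_j\,\phi(Z_j),\qquad
w_j=\frac{f(x+\sqrt{1-t}\,Z_j)}{\sum_if(x+\sqrt{1-t}\,Z_i)} .
\]
The \emph{gradient estimator} takes $\phi(z)=\nabla h(x+\sqrt{1-t}\,z)$. The \emph{Stein estimator} takes $\phi(z)=z/\sqrt{1-t}$. With $t_k=ks$, Algorithm 1 of \cite{jklz} is
\begin{equation}\label{alg}
\Y_0=0,\qquad \Y_{t_{k+1}}=\Y_{t_k}+s\,\tb(\Y_{t_k},t_k)+B_{t_{k+1}}-B_{t_k},\qquad k=0,\dots,K-1,
\end{equation}
where a new batch $Z_1,\dots,Z_m$, independent of $B$, is drawn at every step.

\section{Nonasymptotic bounds for every sample size}\label{sec:main}
Unless stated otherwise, the results hold for both estimators, $m\ge2$, and the constants $C,C_0$ depend only on $L$. We write $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$.

Let $v(\beta,x,t)$ be the mean of $\phi$ under $\pi_{\beta,x,t}$. Set $\iota=0$ for the gradient estimator and $\iota=1$ for the Stein estimator. Gaussian integration by parts gives
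\begin{equation}\label{v}
v(\beta,x,t)=\beta^\iota\,\E_{\pi_{\beta,x,t}}\nabla h(x+\sqrt{1-t}\,z)=\beta^{\iota-1}\nabla\log Q_{1-t}f^\beta(x),
\end{equation}
read by continuity at $\beta=0$. In both cases $v(1,x,t)=b(x,t)$. Define
\[
\beta_m(x,t)=\max\{\beta\in[0,1]:\kappa(\beta,x,t)\le\log m\},\qquad \bar b(x,t)=v(\beta_m(x,t),x,t).
\]
The \emph{self-tempered diffusion} is
\begin{equation}\label{st}
\dd\bar X_t=\bar b(\bar X_t,t)\,\dd t+\dd B_t,\qquad\bar X_0=0 .
\end{equation}

\begin{theorem}\label{th1}
Under (\textbf{B1}) and (\textbf{B2}), equation \eqref{st} has a unique strong solution, and
\[
W_2(\Law(\Y_1),\Law(\bar X_1))\le\max_{k\le K}\|\Y_{t_k}-\bar X_{t_k}\|_{L^2}\le C\log(ep)+C\sqrt{ps\log(eK)} .
\]
If $\log m\ge C_0\log^2(ep)$, the first term improves to $C\sqrt{\log(ep)}$.
\end{theorem}

\begin{remark}
The drift in \eqref{st} is typically of size $\sqrt p$ and does not involve $K$. Once $K\ge p$, further steps change the output law by $\mathcal O(\log p)$ at most, however large the total number $mK$ of evaluations of $f$ becomes. So steps cannot be traded for samples.
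\end{remark}

Since $\kappa(1,0,0)=D$, tempering is active at the start exactly when $\log m<D$. Slightly above this level SFS is accurate, and no lower bound on $f$ is needed. Put $r_p=12\sqrt{L^3p\log(ep)}$.

\begin{theorem}\label{th2}
Let $h$ be $C^1$ with $\|\nabla h\|\le L\sqrt p$. For every $\lambda>0$,
\begin{equation}\label{klb}
\KL(\mu\|\Law(\Y_1))\le Cps+Cp\log^\iota(eK)\sqrt{\mu(f>\lambda)+\lambda/m}.
\end{equation}
If also (\textbf{B2}) holds and $\log m\ge D+r_p$, the left side is at most $C(ps+p^{-2}\log^\iota(eK))$.
\end{theorem}

For product targets, equation \eqref{st} reduces to one dimension. We assume:
\begin{itemize}
\item[(\textbf{P})] $\mu=\nu^{\otimes p}$, where $\nu=e^gN(0,1)$ for a fixed nonconstant $g$ with $g'$ bounded and Lipschitz.
\end{itemize}
Write $\Lambda_1,\kappa_1,v_1,D_1$ for the quantities attached to $\nu$, so that $D=pD_1$. For $\alpha\ge0$, consider the scalar McKean--Vlasov equation
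\begin{equation}\label{mv}
\dd\xi_t=v_1(\beta_t,\xi_t,t)\,\dd t+\dd B_t,\quad\xi_0=0,\qquad
\beta_t=\max\{\beta\in[0,1]:\E\kappa_1(\beta,\xi_t,t)\le\alpha\}.
\end{equation}

\begin{theorem}\label{th3}
Under (\textbf{P}), equation \eqref{mv} has a unique strong solution. Let $\rho_\alpha=\Law(\xi_1)$. For $\alpha=p^{-1}\log m$,
\[
W_2(\Law(\Y_1),\rho_\alpha^{\otimes p})\le Cp^{1/4}+C\sqrt{ps\log(eK)} .
\]
If $p,K\to\infty$ at arbitrary rates and $p^{-1}\log m\to\alpha\in[0,\infty)$, then
\[
p^{-1/2}\,W_2(\Law(\Y_1),\mu)\longrightarrow W_2(\rho_\alpha,\nu).
\]
\end{theorem}

A wrong drift could still lead to the right terminal law, so a separate argument is needed to show that this limit is positive.

\begin{theorem}\label{th4}
Assume (\textbf{P}). For the gradient estimator, assume also that $g$ is not affine.
\begin{itemize}
\item[(i)] If $\alpha\ge D_1$, then $\rho_\alpha=\nu$.
\item[(ii)] There is $\delta>0$ such that $\rho_\alpha\ne\nu$ for all $\alpha\in(D_1-\delta,D_1)$.
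\item[(iii)] Suppose that $g'(x)$ converges exponentially fast to a limit $a$ as $x\to+\infty$. Then $\rho_\alpha\ne\nu$ for all but finitely many $\alpha\in[0,D_1)$. If $|a|=\sup|g'|$, there are no exceptional values.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] When $\rho_\alpha\ne\nu$, the total variation error tends to one, because the empirical law of the coordinates of $\Y_1$ converges to $\rho_\alpha$.
\item[(ii)] Let $\nu$ be a finite mixture of at least two distinct unit-variance Gaussians. After a reflection if necessary, the last condition of Theorem \ref{th4} holds. For either estimator, the limiting error therefore vanishes if and only if $\alpha\ge D_1$.
\item[(iii)] Every polynomial choice of $m$ has $\alpha=0$ and $\beta_t\equiv0$. The Stein estimator then gives $\rho_0=N(0,1)$, while the gradient estimator has drift $Q_{1-t}g'$.
\item[(iv)] Let $\nu=N(a,1)$, which is the affine case. The gradient estimator is exact for every $m$. For the Stein estimator, $\beta_t=\min\{1,\sqrt{\alpha/(D_1(1-t))}\}$, and integration gives $W_2(\rho_\alpha,\nu)=|a|\,(1-\sqrt{\alpha/D_1})_+^2$.
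\end{itemize}
\end{remark}

Finally, let $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon G$ with $0<\varepsilon<1$. Let $\Y^\varepsilon$ be the iteration \eqref{alg} with the gradient estimator and with $f$ replaced by $f_\varepsilon=(1-\varepsilon)f+\varepsilon$. The choices proposed in \cite{jklz} are $\varepsilon=(\log m)^{-1/5}$ and $\varepsilon=m^{-1/5}$.

\begin{theorem}\label{th5}
\begin{itemize}
\item[(i)] Under (\textbf{B1}) and (\textbf{B2}),
\begin{align*}
\KL(\mu_\varepsilon\|\Law(\Y_1^\varepsilon))&\le C(ps+p^{-2})&&\text{if }\log m\ge D+r_p,\\
\KL(G\|\Law(\Y_1^\varepsilon))&\le C\varepsilon^{-1}p^{-2}&&\text{if }\log m\le D-r_p .
\end{align*}
\item[(ii)] Assume (\textbf{P}), let $\varepsilon=m^{-\theta}$ with $\theta>0$, and set
\[
\alpha_\theta=\max_{0\le\beta\le1}\frac{-\Lambda_1(\beta,0,0)}{1-\beta+\theta\beta}\in(0,D_1).
\]
Let $p,K\to\infty$ and $p^{-1}\log m\to\alpha<\infty$. If $\alpha<\alpha_\theta$, then $\KL(G\|\Law(\Y^\varepsilon_1))\to0$. If $\alpha>\alpha_\theta$, then $W_2(\Law(\Y_1^\varepsilon),\rho_\alpha^{\otimes p})=o(\sqrt p)$.
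\end{itemize}
\end{theorem}

\begin{remark}
With $\varepsilon=(\log m)^{-1/5}$ and $K\gg p$, the output jumps from $G$ to $\mu$ in total variation as $\log m$ crosses a window of width $2r_p$ around $D$. With $\varepsilon=m^{-1/5}$ and non-affine $g$, there are three phases. The limit is Gaussian below $\alpha_{1/5}$, self-tempered between $\alpha_{1/5}$ and $D_1$, and correct above $D_1$.
\end{remark}

\section{Conclusion}\label{sec:end}
For every sample size, SFS follows a Schr\"odinger-F\"ollmer drift tempered to the entropy budget $\log m$. This determines its leading error on product targets. On those targets, apart from Gaussian translates, the critical sample size per step has the same exponent as that of importance sampling.

Our assumptions exclude quadratically growing $h$, and also mixtures of a few modes at mutual distance of order $\sqrt p$. Theorem \ref{th1} uses a new batch at every step, so it does not cover the batch reuse of \cite{wz1}. We do not know whether Theorem \ref{th4}(ii) extends to all $\alpha<D_1$ for every $g$.

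\appendix
\section{Appendix}\label{app}
When $(x,t)$ is fixed, we write $\sigma=\sqrt{1-t}$, $H(z)=h(x+\sigma z)$, $\pi_\beta=\pi_{\beta,x,t}$ and $\ell=\log m$. For both estimators, $\phi$ is $(L/\sigma)$-Lipschitz. We use three standard consequences of (\textbf{B2}), for which see \cite{bgl}. For $\pi=\pi_\beta$ and every probability measure $\pi'$,
\begin{gather}
\Var_\pi F\le L\,\E_\pi\|\nabla F\|^2,\qquad \E_\pi e^{F-\E_\pi F}\le e^{L\,\Lip(F)^2/2},\label{poin}\\
\|\E_{\pi'}F-\E_\pi F\|^2\le2L\,\Lip(F)^2\,\KL(\pi'\|\pi).\label{trans}
\end{gather}
Testing against unit vectors shows that \eqref{trans} also holds for vector-valued $F$. The Gaussian log-Sobolev inequality gives
\begin{equation}\label{kap}
\kappa(\beta,x,t)\le\tfrac12\beta^2\,\E_{\pi_\beta}\|\nabla H\|^2\le\tfrac12\beta^2L^2p .
\end{equation}

We also use the anti-concentration theorem of Eldan and Lee \cite{el}, in the sharp form of Lehec \cite{lehec16}. \emph{If $S$ is smooth, $\E_Ge^S=1$ and $\nabla^2S\succeq-LI_p$ with $L\ge1$, then}
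\begin{equation}\label{EL}
G(S>u)\le C_*L\,e^{-u}/\sqrt u\qquad(u>0),
\end{equation}
\emph{where $C_*$ is universal.} By mollification, this holds whenever $\E_Ge^S=1$ and $S$ is Lipschitz with $L$-Lipschitz gradient.

\subsection{Preliminary lemmas for Theorem \ref{th1}}
Select one of $Z_1,\dots,Z_m$ with probabilities $w_1,\dots,w_m$, and let $q$ be the law of the selected point. Then
\[
\frac{\dd q}{\dd G}(z)=\E[mw_1\mid Z_1=z],\qquad \E\,\tb(x,t)=\E_q\phi .
\]

\begin{lemma}\label{lem:mom}
If $\|\nabla h\|\le L\sqrt p$, then $\E_{\pi_\beta}\|z\|^4+\E_q\|z\|^4\le Cp^2$. Consequently,
\[
\E_{\pi_\beta}\|\phi\|^4+\E\|\tb(x,t)\|^4\le Cp^2\sigma^{-4\iota}.
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\dd\pi_\beta/\dd G\le e^{\beta(H-\E_GH)}$ and
\[
mw_1\le\exp\Big(H(Z_1)-\frac1m\sum_jH(Z_j)\Big)\le\exp\Big(L\sqrt p\,\Big[\|Z_1\|+\frac1m\sum_{j\ge2}\|Z_j\|\Big]\Big).
\]
Hence both densities are at most $e^{L\sqrt p\|z\|+Cp}\le e^{\|z\|^2/8+C'p}$. So $e^{\|z\|^2/8}$ has mean at most $e^{Cp}$ under both laws, and integrating the resulting tail bound proves the first claim. The second follows from the first and from $\E\|\tb\|^4\le\E_q\|\phi\|^4$.
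\end{proof}

\begin{lemma}\label{lem:lip}
Under (\textbf{B1}) and (\textbf{B2}), $\|\bar b\|\le L\sqrt p$, and for $t\le u<1$,
\[
\|\bar b(x,t)-\bar b(y,u)\|\le C\|x-y\|+C\sqrt p\,\log\frac{1-t}{1-u}.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{v}. For the second, we use the variables $(\beta,x,\sigma)$, in which $\Lambda$ is smooth, and take all moments under $\pi_\beta$. Put
\[
F(z)=\nabla h(x+\sigma z),\qquad N(z)=z^\top F(z),\qquad V=\Var H>0 .
\]
By \eqref{poin} and Lemma \ref{lem:mom}, we have $\|\Cov F\|_{\rm op}\le C\sigma^2$, $\|\Cov\,\phi\|_{\rm op}\le C\sigma^{-2}$ and $\Var N\le Cp$. Differentiation gives
\begin{align*}
\nabla_xv&=\beta^\iota\big(\E\nabla^2h+\beta\,\Cov F\big),&\nabla_x\kappa&=\beta^2\,\Cov(F,H),\\
\partial_\sigma v&=\beta^\iota\big(\E[\nabla^2h\,z]+\beta\,\Cov(F,N)\big),&\partial_\sigma\kappa&=\beta^2\,\Cov(N,H),\\
\partial_\beta v&=\Cov(\phi,H),&\partial_\beta\kappa&=\beta V,
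\end{align*}
where $\nabla^2h$, defined almost everywhere, is evaluated at $x+\sigma z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{der}
\begin{gathered}
\|\nabla_xv\|_{\rm op}\le C,\qquad\|\partial_\sigma v\|\le C\sqrt p,\qquad\|\partial_\beta v\|\le C\sqrt V/\sigma,\\
\|\nabla_x\kappa\|\le C\beta\sigma\sqrt V,\qquad|\partial_\sigma\kappa|\le C\beta\sqrt{pV}.
\end{gathered}
\end{equation}
Since $m\ge2$, we have $\beta_m>0$. By the implicit function theorem, $\beta_m$ is locally the minimum of $1$ and a smooth function. Almost everywhere,
\[
\|\nabla_x\beta_m\|\le C\sigma/\sqrt V,\qquad|\partial_\sigma\beta_m|\le C\sqrt{p/V}.
\]
The variance $V$ cancels in the chain rule. We obtain $\|\nabla_x\bar b\|_{\rm op}\le C$ and $\|\partial_\sigma\bar b\|\le C\sqrt p/\sigma$, and integration finishes the proof.
\end{proof}

\begin{lemma}\label{lem:select}
Assume (\textbf{B1}) and (\textbf{B2}). Let $\beta=\beta_m(x,t)$ and
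\[
T=\beta\log\sum_je^{H(Z_j)}-\Lambda(\beta,x,t).
\]
Then $\KL(q\|G)\le\ell$. If $\ell\ge C_0\log^2(ep)$, then
\[
\KL(q\|\pi_\beta)\le\E(\ell-T)_+\le C\log(ep).
\]
\end{lemma}
\begin{proof}
Write $\pi=\pi_\beta$, $\kappa=\kappa(\beta,x,t)$, $S=\beta H-\Lambda$ and $S_j=S(Z_j)$. Then $\pi=e^SG$, $\E_\pi S=\kappa\le\ell$ and $\Var_\pi S\le L^3p$. If $\beta<1$, then $\kappa=\ell$. Also $T=\beta\log\sum_je^{S_j/\beta}\ge\max_jS_j$.

\emph{Step 1: reduction to $T$.} This step adapts the entropy comparison of \cite{yang}. Let $\mathcal H=-\sum_jw_j\log w_j\ge0$. By Jensen's inequality,
\[
\KL(q\|G)\le\E[mw_1\log(mw_1)]=\ell-\E\mathcal H .
\]
Since $w_j=e^{(S_j-T)/\beta}$, we have $\sum_jw_jS_j=T-\beta\mathcal H$. Therefore
\[
\KL(q\|\pi)=\KL(q\|G)-\E_qS\le\ell-\E T-(1-\beta)\E\mathcal H\le\E(\ell-T)_+ .
\]

\emph{Step 2: mass just below the level $\ell$.} Set $a_0=(2L^3p)^{-3}$ and $R=\log(4p^2/a_0)$, so that $R\le C\log(ep)$. Define
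\[
I=(-\infty,\ell-R]\quad\text{if }\beta=1,\qquad I=[\ell-R-1,\ell-R]\quad\text{if }\beta<1 .
\]
We claim that $\pi(S\in I)\ge a_0$ when $C_0$ is large enough.

If $\kappa<\ell/2$, then $\beta=1$ and $\ell-R\ge\kappa+1$. Cantelli's inequality gives $\pi(S\in I)\ge1/(1+L^3p)\ge a_0$.

Now let $\kappa\ge\ell/2$. By \eqref{EL}, for $u\ge\kappa/2$,
\[
\pi(u<S\le u+1)\le e^{u+1}G(S>u)\le C/\sqrt\kappa .
\]
Covering by unit intervals shows that $\pi(|S-\kappa|<r)\le1/2$ for $r=c\sqrt\kappa$, where $c=c(L)$ is small. Thus $\E_\pi|S-\kappa|\ge r/2$. Since $S-\kappa$ is centered, its positive and negative parts each have mean at least $r/4$. The Cauchy--Schwarz inequality then gives
\[
\pi\big(\pm(S-\kappa)\ge r/8\big)\ge(r/8)^2/(L^3p).
\]
For large $C_0$ we have $r/8\ge R+1$, and so
\[
\pi(S\le\kappa-R-1)\ge(L^3p)^{-1},\qquad\pi(S\ge\kappa)\ge(L^3p)^{-1}.
\]
If $\beta=1$, the first inequality proves the claim. If $\beta<1$, let $\hat S$ be the nearest point of $I$ to $S$. It equals each endpoint of the unit interval $I$ with probability at least $(L^3p)^{-1}$. By \eqref{poin},
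\[
(L^3p)^{-2}\le\Var_\pi\hat S\le L^3p\;\pi(S\in I),
\]
which proves the claim in this case too.

\emph{Step 3: second moment.} Let $W=m^{-1}\sum_je^{S_j}1\{S_j\in I\}$. Its mean is $\pi(S\in I)$, and its variance is at most $e^{-R}\pi(S\in I)$. Hence $\mathbb P(W<a_0/2)\le4e^{-R}/a_0=p^{-2}$.

Suppose that $W\ge a_0/2$. If $\beta=1$, then $T\ge\ell+\log(a_0/2)$. If $\beta<1$, then some $S_j$ lies in $I$, so $T\ge\ell-R-1$. In both cases $\ell-T\le R+1$.

It remains to treat the exceptional event. Gaussian concentration and $\E_Ge^S=1$ give $-L^2p/2\le\E_GS\le0$ and $\E_GS^2\le Cp^2$. If $\beta=1$, Jensen's inequality gives $\ell-T\le-m^{-1}\sum_jS_j$. If $\beta<1$, then \eqref{kap} gives $\ell-T\le L^2p/2-S_1$. So $\|(\ell-T)_+\|_{L^2}\le Cp$, and an event of probability at most $p^{-2}$ contributes at most $C$ to $\E(\ell-T)_+$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\begin{proof}
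Existence and uniqueness follow from Lemma \ref{lem:lip}. Set $\Delta=\log(ep)$ if $\ell\ge C_0\log^2(ep)$, and $\Delta=\ell$ otherwise. Then $\Delta\le C\log^2(ep)$, and
\begin{equation}\label{bias}
\|\E\,\tb(x,t)-\bar b(x,t)\|^2=\|\E_q\phi-\E_{\pi_{\beta_m}}\phi\|^2\le C\Delta/(1-t).
\end{equation}
In the first case, \eqref{bias} follows from Lemma \ref{lem:select} and \eqref{trans}. In the second, we apply \eqref{trans} twice with $\pi=G$, using $\KL(q\|G)\le\ell$ and $\KL(\pi_{\beta_m}\|G)\le\ell$.

Let $b_i$ be the conditional mean of $\tb(\Y_{t_i},t_i)$ before the $i$th batch is drawn. Then
\begin{align*}
\Y_{t_k}-\bar X_{t_k}={}&s\sum_{i<k}\big[\tb(\Y_{t_i},t_i)-b_i\big]+s\sum_{i<k}\big[b_i-\bar b(\Y_{t_i},t_i)\big]\\
&+\sum_{i<k}\int_{t_i}^{t_{i+1}}\big[\bar b(\Y_{t_i},t_i)-\bar b(\bar X_u,u)\big]\dd u .
\end{align*}
The first sum is a martingale. By Lemma \ref{lem:mom}, its second moment is at most $Cps^2\sum_i(1-t_i)^{-1}\le Cps\log(eK)$. By \eqref{bias}, the second sum has norm at most $Cs\sqrt\Delta\sum_i(1-t_i)^{-1/2}\le2C\sqrt\Delta$.

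For the third sum we use Lemma \ref{lem:lip}, together with
\[
\|\bar X_u-\bar X_{t_i}\|_{L^2}\le C\sqrt{ps},\qquad\sum_{i<K}\int_{t_i}^{t_{i+1}}\log\frac{1-t_i}{1-u}\,\dd u\le s\log(eK)\le\sqrt{s\log(eK)} .
\]
Thus $e_k=\|\Y_{t_k}-\bar X_{t_k}\|_{L^2}$ satisfies
\begin{equation}\label{gron}
e_k\le C\sqrt\Delta+C\sqrt{ps\log(eK)}+Cs\sum_{i<k}e_i .
\end{equation}
The discrete Gronwall inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
We combine weight truncation, as in \cite{cd}, with an entropy argument based on the martingale property of the drift. The latter is used for the exact drift in \cite{kn}.

\begin{proof}
Let $X$ solve \eqref{sde}, independently of the batches. Given the batches, the Brownian interpolation of \eqref{alg} has bounded drift. Girsanov's theorem and the data processing inequality give
\begin{align}
\KL(\mu\|\Law(\Y_1))&\le\frac12\sum_k\int_{t_k}^{t_{k+1}}\E\|b(X_u,u)-\tb(X_{t_k},t_k)\|^2\,\dd u\notag\\
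&\le\frac{L^2ps}2+\frac s2\sum_k\E\|(b-\tb)(X_{t_k},t_k)\|^2.\label{girs}
\end{align}
The second line holds because $b(X_u,u)$ is a martingale bounded by $L\sqrt p$.

Fix $(x,t)$. Put $\omega=\dd\pi_1/\dd G$, $\eta(x,t)=\E_{\pi_1}\min(1,\omega/m)$ and $\psi=\phi-b(x,t)$, so that $\E_{\pi_1}\psi=0$. Define
\[
\omega_j=\omega(Z_j)1\{\omega(Z_j)\le m\},\qquad W=\frac1m\sum_j\omega_j,\qquad N=\frac1m\sum_j\omega_j\psi(Z_j).
\]
Adding squared bias and variance, and then using Lemma \ref{lem:mom}, we get
\[
\E(W-1)^2\le\eta,\qquad\E\|N\|^2\le\E_{\pi_1}\big[\|\psi\|^2\min(1,\omega/m)\big]\le Cp\,\sigma^{-2\iota}\sqrt\eta .
\]
The probability that some weight is truncated is at most $mG(\omega>m)\le\eta$. So, outside an event of probability at most $5\eta$, we have $\tb-b=N/W$ with $W\ge1/2$. On the exceptional event we use the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}. Together these give $\E\|\tb-b\|^2\le Cp\,\sigma^{-2\iota}\sqrt\eta$.

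By Proposition \ref{prop}, $\E[1/Q_{1-t}f(X_t)]=1$ and
\[
\E\,\eta(X_t,t)=\E\min\Big\{1,\frac{f(X_1)}{m\,Q_{1-t}f(X_t)}\Big\}\le\mu(f>\lambda)+\frac\lambda m .
\]
Inserting this in \eqref{girs}, with Jensen's inequality, proves \eqref{klb}.

For the last claim, take $\lambda=e^{D+r_p/2}$. Since $\E_\mu h=D$, \eqref{poin} gives $\mu(f>\lambda)\le e^{-r_p^2/(8L^3p)}\le p^{-6}$. Also $\lambda/m\le e^{-r_p/2}\le p^{-6}$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}
\begin{proof}
For $\beta\le\beta'$, convexity of $\Lambda$ in $\beta$ gives
\[
\KL(\pi_{\beta'}\|\pi_\beta)=\kappa(\beta')-\beta\,\partial_\beta\Lambda(\beta')+\Lambda(\beta)\le\kappa(\beta')-\kappa(\beta).
\]
By \eqref{trans}, in every dimension,
\begin{equation}\label{vk}
\|v(\beta,x,t)-v(\beta',x,t)\|^2\le\frac C{1-t}\,|\kappa(\beta,x,t)-\kappa(\beta',x,t)| .
\end{equation}

\emph{Well-posedness.} For a real random variable $\zeta\in L^2$, let $\beta[\zeta]$ be the largest $\beta\le1$ with $\E\kappa_1(\beta,\zeta,t)\le\alpha$. If $\alpha=0$, it is zero. If $\alpha>0$, we differentiate along $\zeta+r\zeta'$, as in Lemma \ref{lem:lip}. By \eqref{der} with $p=1$ and the Cauchy--Schwarz inequality,
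\[
|\partial_r\beta|\le C\sigma\|\zeta'\|_{L^2}/\sqrt{\E V},\qquad\|\partial_\beta v_1\|_{L^2}\le C\sqrt{\E V}/\sigma .
\]
So $\zeta\mapsto v_1(\beta[\zeta],\zeta,t)$ is bounded and $C$-Lipschitz on $L^2$, uniformly in $t$ and $\alpha$. Picard iteration gives a unique solution $\xi=\xi^\alpha$. The function $t\mapsto\beta_t$ is continuous on $[0,1)$, because $\E\kappa_1(\beta,\xi_t,t)$ is jointly continuous and strictly increasing in $\beta$.

We have $\E\kappa_1(\beta[\zeta],\zeta,t)=\min\{\alpha,\E\kappa_1(1,\zeta,t)\}$. Hence, by \eqref{vk} and the monotonicity of $\kappa_1$, replacing $\alpha$ by $\alpha'$ changes the drift map by at most $C\sqrt{|\alpha-\alpha'|/(1-t)}$ in $L^2$. Gronwall's inequality gives
\begin{equation}\label{cont}
\sup_t\|\xi_t^\alpha-\xi_t^{\alpha'}\|_{L^2}\le C\sqrt{|\alpha-\alpha'|}.
\end{equation}

\emph{Comparison with \eqref{st}.} We use the synchronous coupling of \cite{szn}. Let $\alpha=\ell/p$, and let $\Xi$ consist of $p$ copies of $\xi$ driven by the coordinates of $B$. Its drift is $v(\beta_t,\Xi_t,t)$. Write $k(\beta)=\kappa(\beta,\Xi_t,t)$, which is a sum of $p$ independent variables in $[0,L^2/2]$, and put $\hat\beta=\beta_m(\Xi_t,t)$.

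If $\hat\beta<\beta_t$, then $\E k(\beta_t)\le\ell=k(\hat\beta)\le k(\beta_t)$. If $\hat\beta>\beta_t$, then $k(\beta_t)\le k(\hat\beta)\le\ell=\E k(\beta_t)$. Hence
\[
\E|k(\hat\beta)-k(\beta_t)|\le\E|k(\beta_t)-\E k(\beta_t)|\le C\sqrt p .
\]
By \eqref{vk}, $\|\bar b(\Xi_t,t)-v(\beta_t,\Xi_t,t)\|_{L^2}\le Cp^{1/4}(1-t)^{-1/2}$. Lemma \ref{lem:lip} and Gronwall's inequality now give
\begin{equation}\label{chaos}
\sup_t\|\bar X_t-\Xi_t\|_{L^2}\le Cp^{1/4}.
\end{equation}
With Theorem \ref{th1}, this proves the stated bound. The limit follows from \eqref{cont} and $W_2(\rho_\alpha^{\otimes p},\nu^{\otimes p})=\sqrt p\,W_2(\rho_\alpha,\nu)$.
\end{proof}

\subsection{Preliminary lemmas for Theorem \ref{th4}}
In this subsection and the next, $p=1$, and constants may depend on $g$. Put $u(x,t)=Q_{1-t}e^g(x)$. For $t\le1/2$, every derivative of $v_1$ in $(\beta,x)$ is bounded and jointly continuous. To see this near $x_0$, write
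\[
v_1=\beta^\iota\,\frac{Q_{1-t}\big(g'e^{\beta(g-g(x_0))}\big)}{Q_{1-t}\big(e^{\beta(g-g(x_0))}\big)}
\]
and put the $x$-derivatives on the Gaussian kernel. The denominator at $x_0$ is bounded below uniformly in $x_0$.

\begin{lemma}\label{lem:had}
Under the assumptions of Theorem \ref{th4}, the function $\Gamma_0(x)=\partial_\beta v_1(1,x,0)$ is real analytic and not identically zero.
\end{lemma}
\begin{proof}
The functions $U=Q_1e^g$ and $U_*=Q_1(ge^g)$ are entire, and $|U(x+iy)|\le Ce^{L|x|+y^2/2}$. By uniqueness of Laplace transforms, $Q_1$ is injective on continuous functions of exponential growth.

For the Stein estimator, $\Gamma_0=(U_*/U)'$. If it vanishes identically, then $U_*=cU$, so $g\equiv c$. This is excluded.

For the gradient estimator, $\Gamma_0=(U_*/U)'-U'/U$. If it vanishes identically, then $U'/U$ is the derivative of a meromorphic function, so all its residues are zero. Hence $U$ has no complex zeros. By Hadamard's factorization theorem, $\log U$ is a polynomial of degree at most two. It is Lipschitz on $\R$, so it is affine. By injectivity $g$ is affine, which is excluded.
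\end{proof}

Define the Hermite polynomials $P_k(x,t)$ by $\sum_k\lambda^kP_k/k!=e^{\lambda x-\lambda^2t/2}$. They satisfy $\partial_tP_k+\frac12\partial_x^2P_k=0$ and $\partial_xP_k=kP_{k-1}$.

\begin{lemma}\label{lem:herm}
Let $F$ be smooth, with $|F^{(j)}(x)|\le A_je^{L|x|}$ for all $j$. For $t\le1/2$, uniformly in $\alpha$,
\[
M_k(F,t):=\E[F(\xi_t)P_k(\xi_t,t)]=t^k\Big[F^{(k)}(0)+\mathcal O\Big(t+\sum_{j<k}|F^{(j)}(0)|\Big)\Big].
\]
The implied constant depends only on $g$, $k$ and finitely many of the $A_j$.
\end{lemma}
\begin{proof}
Let $a_r=v_1(\beta_r,\cdot,r)$. The stated class of functions is preserved by differentiation and by multiplication by $a_r$. It\^o's formula gives $M_0(F,t)=F(0)+\mathcal O(t)$ and, for $k\ge1$,
\[
M_k(F,t)=\int_0^tM_k(\tfrac12F''+a_rF',r)\,\dd r+k\int_0^tM_{k-1}(F'+a_rF,r)\,\dd r .
\]
Induction on $j$ shows that $M_k(F,t)=\mathcal O(t^j)$ whenever $k\ge j$. So the first integral is $\mathcal O(t^{k+1})$. The lemma follows by induction on $k$, applied to the second integral.
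\end{proof}

\subsection{Proof of Theorem \ref{th4}}
\begin{proof}
(i) By Proposition \ref{prop} and It\^o's formula,
\begin{equation}\label{J}
\E\kappa_1(1,X_t,t)=\E g(X_1)-\E\log u(X_t,t)=D_1-J(t),\qquad J(t)=\frac12\int_0^t\E\,b(X_r,r)^2\,\dd r .
\end{equation}
Hence, for $\alpha\ge D_1$, the process $X$ solves \eqref{mv} with $\beta_t\equiv1$.

(ii) Let $\alpha<D_1$ and $\mathcal T_\alpha=\{t<1:\beta_t<1\}$. This set contains an interval starting at $0$, since $\kappa_1(1,0,0)=D_1$. We first show that
\begin{equation}\label{loc}
t\to0\quad\text{and}\quad\beta_t\to1,\qquad\text{uniformly over }t\in\mathcal T_\alpha,\text{ as }\alpha\uparrow D_1 .
\end{equation}
By \eqref{der}, $\kappa_1$ is Lipschitz in $x$. For $t\in\mathcal T_\alpha$, equations \eqref{cont} and \eqref{J} therefore give
\[
\alpha<\E\kappa_1(1,\xi_t,t)\le D_1-J(t)+C\sqrt{D_1-\alpha}.
\]
The function $J$ is strictly increasing, because $u(\cdot,r)$ is nonconstant and $X_r$ has a positive density. So $t\to0$. Then $\alpha=\E\kappa_1(\beta_t,\xi_t,t)=\kappa_1(\beta_t,0,0)+o(1)$, which forces $\beta_t\to1$. This proves \eqref{loc}.

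By Lemma \ref{lem:had}, there is a least $n\ge0$ with $\Gamma_0^{(n)}(0)\ne0$. Let $\psi=P_{n+1}/u$. Then
\[
(\partial_t+\tfrac12\partial_x^2+b\,\partial_x)\psi=0,\qquad\psi(0,0)=0,\qquad\int\psi(\cdot,1)\,\dd\nu=0 .
\]
Write $v_1(\beta,x,t)-b(x,t)=-(1-\beta)\Gamma(\beta,x,t)$, where $\Gamma$ is the average of $\partial_\beta v_1$ over $[\beta,1]$. Put $F_t=\Gamma(\beta_t,\cdot,t)/u(\cdot,t)$. The functions $\psi$ and $\partial_x\psi=((n+1)P_n-bP_{n+1})/u$ grow at most exponentially, and $|\xi_t|\le L+|B_t|$. It\^o's formula therefore gives
\[
\int\psi(\cdot,1)\,\dd\rho_\alpha=-\int_{\mathcal T_\alpha}(1-\beta_t)\Big[(n+1)M_n(F_t,t)-M_{n+1}\big(b(\cdot,t)F_t,t\big)\Big]\dd t .
\]
By \eqref{loc} and $u(0,0)=1$, we have $F_t^{(j)}(0)\to0$ for $j<n$ and $F_t^{(n)}(0)\to\Gamma_0^{(n)}(0)$, uniformly on $\mathcal T_\alpha$. By Lemma \ref{lem:herm}, the bracket equals $(n+1)t^n(\Gamma_0^{(n)}(0)+o(1))$. For $\alpha$ close to $D_1$ it has a fixed nonzero sign for $t>0$. The integral is then nonzero, so $\rho_\alpha\ne\nu$.

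(iii) We compare Laplace transforms at infinity. Write $v_1=\beta^\iota a+R(\beta,x,t)$. Since $\dd\pi_\beta/\dd G\le Ce^{L|z|}$, the assumption gives $|R|\le C\min(1,e^{-cx})$ for some $c>0$. Put $A_\alpha=a\int_0^1\beta_t^\iota\,\dd t$. By the Cameron--Martin formula,
\[
\E e^{\lambda\xi_1}=e^{\lambda^2/2+\lambda A_\alpha}\;\E\exp\Big(\lambda\int_0^1R(\beta_t,\hat\xi_t,t)\,\dd t\Big).
\]
Here $\hat\xi$ solves the first equation of \eqref{mv} with the same function $\beta_t$ and with noise $B_t+\lambda t$. In particular, $|\hat\xi_t-\lambda t|\le Lt+|B_t|$.

Substitute $y=\lambda t$ and let $\lambda\to+\infty$. The exponent inside the expectation is bounded in absolute value by $C(1+\sup_t|B_t|)$. It converges almost surely to $I(\beta_0)$, where $I(\beta)=\int_0^\infty R(\beta,y,0)\,\dd y$. By dominated convergence,
\[
\log\int e^{\lambda x}\rho_\alpha(\dd x)=\lambda^2/2+\lambda A_\alpha+I(\beta_0)+o(1).
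\]
The same formula applies to $\nu$, with $\beta_t\equiv1$. Hence $\rho_\alpha=\nu$ requires
\begin{equation}\label{nec}
A_\alpha=a\qquad\text{and}\qquad I(\beta_0)=I(1).
\end{equation}
Let $c_0=\lim_{x\to+\infty}(g(x)-ax)$ and $\Lambda_0(\beta)=\Lambda_1(\beta,0,0)$. As $x\to+\infty$, we have $\Lambda_1(\beta,x,0)=\beta(ax+c_0)+\beta^2a^2/2+o(1)$. Integrating \eqref{v} therefore gives
\[
I(\beta)=\beta^{\iota-1}\big[\beta c_0+\beta^2a^2/2-\Lambda_0(\beta)\big],
\]
which is real analytic on $\R$. For $\alpha<D_1$ we have $\beta_0<1$ and $\alpha=\kappa_1(\beta_0,0,0)$. So only finitely many such $\alpha$ satisfy \eqref{nec}, unless $I$ is constant.

Consider the Stein estimator. If $a\ne0$, then $A_\alpha\ne a$ for every $\alpha<D_1$. This includes the case $|a|=\sup|g'|$. If $a=0$, then $I$ is strictly concave and hence nonconstant.

Consider the gradient estimator. If $I$ is constant, then $\Lambda_0$ is quadratic, so $g(Z)$ is a nondegenerate Gaussian variable for $Z\sim N(0,1)$. A zero $x_0$ of $g'$ would give $\mathbb P(|g(Z)-g(x_0)|\le L\delta^2)\ge c\delta$ for small $\delta$, which is impossible for a bounded density. So $g$ is monotone. A monotone map between Gaussian laws is affine, which is excluded. Finally, if $|a|=\sup|g'|$, then \eqref{kap} gives, for $0<\beta\le1$,
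\[
I'(\beta)=\frac{a^2}2-\frac{\kappa_1(\beta,0,0)}{\beta^2}\ge\frac12\,\E_{\pi_{\beta,0,0}}\big[a^2-(g')^2\big]>0 .
\]
In this case \eqref{nec} fails for every $\alpha<D_1$.
\end{proof}

\subsection{Proof of Theorem \ref{th5}}
\begin{proof}
Let $\hat u=m^{-1}\sum_jf(x+\sigma Z_j)$. The regularized estimator equals $\chi\,\tb$, where
\[
\chi=\frac{(1-\varepsilon)\hat u}{(1-\varepsilon)\hat u+\varepsilon}.
\]
For $\beta\in(0,1]$, we have $\chi^2\le(\hat u/\varepsilon)^\beta\le(m\varepsilon)^{-\beta}\sum_jf^\beta(x+\sigma Z_j)$. Apply the first inequality in \eqref{girs}, with $B$ in place of $X$ and zero in place of $b$. Since $B_t+\sigma Z_j\sim G$,
\begin{equation}\label{coll}
\KL(G\|\Law(\Y_1^\varepsilon))\le\tfrac12L^2p\;m^{1-\beta}\varepsilon^{-\beta}\,\E_Gf^\beta .
\end{equation}

(i) We have $\|\nabla\log f_\varepsilon\|\le L\sqrt p$, and $\mu_\varepsilon(f_\varepsilon>\lambda)\le\mu(f>\lambda)$ for $\lambda\ge1$. The first bound follows from \eqref{klb} for $f_\varepsilon$, with $\lambda=e^{D+r_p/2}$ as before.

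If $\ell\le D-r_p$, put $\delta=r_p/(L^3p)$, which is at most $1/2$ by \eqref{kap}. Take $\beta=1-\delta$ in \eqref{coll}. The second bound follows because, by \eqref{poin},
\[
m^\delta\,\E_Gf^{1-\delta}=m^\delta\,\E_\mu e^{-\delta h}\le e^{-\delta r_p+L^3p\delta^2/2}=(ep)^{-72}.
\]

(ii) Strict convexity gives $0<-\Lambda_1(\beta,0,0)<(1-\beta)D_1$ for $0<\beta<1$, so $0<\alpha_\theta<D_1$. If $\alpha<\alpha_\theta$, the right side of \eqref{coll} is exponentially small at the maximizing $\beta$.

Now let $\alpha>\alpha_\theta$. We show that $\chi$ stays close to one along the trajectory. Define
\[
\Psi(x,t)=\min_{0<\beta\le1}\frac{\ell+\Lambda(\beta,x,t)}\beta,\qquad
\varphi(t)=\min_{0<\beta\le1}\frac{\alpha+\E\Lambda_1(\beta,\xi_t,t)}\beta .
\]
The $\beta$-derivatives of the two quotients are $(\kappa-\ell)/\beta^2$ and $(\E\kappa_1-\alpha)/\beta^2$. So the unique minimizers are $\beta_m(x,t)$ and $\beta_t$. By \eqref{kap}, both are bounded away from zero for large $p$.

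We have $(\partial_t+\frac12\partial_x^2)\Lambda_1=-\frac12(\partial_x\Lambda_1)^2$ and $\partial_x\Lambda_1=\beta v_1$. It\^o's formula and the envelope theorem therefore give
\[
\varphi'(t)=(1-\beta_t/2)\,\E\,v_1(\beta_t,\xi_t,t)^2\ge0 .
\]
The condition $\alpha>\alpha_\theta$ says that $\varphi(0)=(1-\theta)\alpha+4\delta$ for some $\delta>0$. Hence $\varphi(t)\ge(1-\theta)\alpha+4\delta$ for all $t<1$.

Let $\Xi$ consist of $p$ copies of $\xi^\alpha$ driven by $B$. By \eqref{cont} and \eqref{chaos}, $\sup_t\|\bar X_t-\Xi_t\|_{L^2}=o(\sqrt p)$. The following three facts hold uniformly in $(x,t)$.
\begin{itemize}
\item[(a)] $\Psi(\Xi_t,t)/p\to\varphi(t)$ in probability. Indeed, $\Lambda_1(0,\cdot,\cdot)=0$ and $|\partial_\beta\Lambda_1|\le C(1+|x|)$. Integration in $\beta$ thus gives $\E\sup_\beta|p^{-1}\Lambda(\beta,\Xi_t,t)-\E\Lambda_1(\beta,\xi_t,t)|\le Cp^{-1/2}$.
\item[(b)] $\Psi(\cdot,t)$ is $L\sqrt p$-Lipschitz, by \eqref{v}.
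\item[(c)] $\E\big(\Psi(x,t)-\log(m\hat u)\big)_+=\E(\ell-T)_+/\beta_m=\mathcal O(\log p)$, by Lemma \ref{lem:select}.
\end{itemize}
Put $e_k=\|\Y^\varepsilon_{t_k}-\bar X_{t_k}\|_{L^2}$. By (a)--(c) and Markov's inequality, outside an event of probability $o(1)+\mathcal O(e_k^2/p)$, the $k$th step satisfies
\[
\log(m\hat u)\ge p\,\big((1-\theta)\alpha+\delta\big).
\]
This inequality implies $\hat u/\varepsilon\ge e^{(\delta-o(1))p}$. Since $\|\tb\|\le L\sqrt p$, it follows that $\|(1-\chi)\tb\|_{L^2}\le o(\sqrt p)+\mathcal O(e_k)$ at step $k$.

Adding this term to the decomposition that led to \eqref{gron} gives $e_k\le o(\sqrt p)+\mathcal O(s)\sum_{i<k}e_i$. Hence $e_K=o(\sqrt p)$. Since $\Xi_1\sim\rho_\alpha^{\otimes p}$, the proof is complete.
\end{proof}

\end{document}
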